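\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Nf}{N_{\mathrm{fwd}}}
\newcommand{\Na}{N_{\mathrm{adj}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\renewcommand{\d}{\,\mathrm{d}}

\title{Sharp rates for learning parabolic Green's functions\\ from snapshots without the adjoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Operator learning methods for time-dependent partial differential equations are usually trained on forward solutions stored at discrete times, with no access to the adjoint. We determine what this costs for uniformly parabolic equations in divergence form on the $n$-dimensional torus, with bounded measurable coefficients depending on space and time. Suppose that all solutions are recorded on a common time grid of step $\Delta$, and that the Green's function is wanted at those times to a small error $\epsilon$ in the $L^1$-norm. If the error in the data is a fixed, sufficiently large power of $\epsilon\Delta$, then the number of forward solves needed is $(\sqrt\Delta/\epsilon)^{n+2}$ up to logarithmic factors when $\epsilon\lesssim\sqrt\Delta$, and at most polylogarithmic otherwise. With the adjoint, $\mathcal O(\log^n(1/(\epsilon\Delta)))$ solves suffice. The gap persists for exact data. For $n\ge2$, fixed $\Delta$, and a sufficiently large upper ellipticity constant, $\Theta(\epsilon^{-(n+2)})$ exact forward solves are necessary and sufficient, even for adaptive randomized learners. For $n\geq 2$ and a large upper ellipticity constant, learning the map from initial to final state takes $\Omega(\epsilon^{-n})$ exact forward solves, but only $\mathcal O(\log^{n/2}(1/\epsilon))$ solves if the adjoint is also available. The lower bounds for exact data rest on a uniformly parabolic equation whose propagator has rank two.
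\end{abstract}

\section{Introduction}

Operator learning builds a surrogate for the solution operator of a partial differential equation (PDE) from examples of its action \citep{li2021,lu2021}. Each example requires a simulation or an experiment, so a basic theoretical question is how many examples are needed. For a linear PDE, this is the problem of recovering a Green's function from input-output pairs.

\citet{boulle2022} gave the first answer for parabolic equations with rough, time-dependent coefficients. They showed that the Green's function has low numerical rank on well-separated domains, and they recovered it with the randomized singular value decomposition (SVD). Their algorithm queries the adjoint equation, which is rarely available in practice. \citet{boulle2024} asked whether this assumption is essential. More recently, \citet{halikias2026} listed the gap between learning with and without the adjoint as an open question.

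We answer this question when solutions are recorded at a common set of times, as they are in most training datasets. In this setting, the gap is exponential and cannot be closed. We identify the adjoint-free learning rate and show how it depends on the time between two recordings.

\subsection{Parabolic Equations and Snapshot Data}

Let $\T^n=(\R/2\pi\Z)^n$, with Lebesgue measure normalized to have mass one, and let $\U=\T^n\times(0,1)$. Given $0<\lambda<\Lambda$, we denote by $\A$ the class of measurable symmetric matrix fields $A(x,t)$ with eigenvalues in $[\lambda,\Lambda]$. For $A\in\A$, the solution of
\begin{equation}\label{eq:pde}
u_t-\nabla\cdot(A(x,t)\nabla u)=f\quad\text{in }\U,\qquad u(\cdot,0)=0,
\end{equation}
is $u(x,t)=\int_\U G_A(x,t,y,s)f(y,s)\d y\d s$, where $G_A$ is the Green's function.

Fix an integer $M\geq1$, a step $\Delta=1/M$, and times $t_i=i\Delta$. A \emph{forward query} selects $f$ and returns the snapshots $u(\cdot,t_1),\dots,u(\cdot,t_M)$ as functions on the whole torus. An \emph{adjoint query} applies the transpose of this linear map. The answers have error at most $\eta$ times the norm of the input, so $\eta=0$ means exact data. The goal is to approximate the kernel of the map in the norm
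\[
\norm{H}_\Delta=\Delta\sum_{i=1}^M\int_{\T^n}\int_\U|H(x,t_i,y,s)|\d y\d s\d x .
\]
Since $1/2\le\norm{G_A}_\Delta\le1$, absolute and relative errors are comparable. We write $\Nf(\epsilon,\Delta,\eta)$ for the least number of forward queries with which an adaptive randomized learner reaches error $\epsilon$, with probability at least $2/3$, for every $A\in\A$. We write $\Na(\epsilon,\Delta,\eta)$ when adjoint queries are also allowed. Section~\ref{sec:model} gives the details.

\subsection{Challenges and Contributions}

\paragraph{Lower bounds for exact data.}
A single exact snapshot contains infinitely many real numbers. In fact, one query drawn from a nondegenerate Gaussian measure almost surely distinguishes all members of a countable family of operators. Packing arguments therefore give no lower bound for exact data. Lower bounds for general low-rank matrices do not apply directly either, since the hard instances must be Green's functions. We construct a family in $\A$ with about $\epsilon^{-(n+2)}$ real parameters for which each forward query reveals only one linear functional of the parameters.

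\paragraph{Green's functions of rank two.}
The main ingredient is a uniformly parabolic equation in dimension $n\geq 2$ whose propagator has rank two after a finite time. Classical counterexamples to backward uniqueness extinguish one solution by moving it to ever higher frequencies. Extinguishing all Fourier modes one after another in this way would take infinite time. We move a whole dyadic shell of modes at once. At frequency $\rho$, this requires a control of cost $\exp(\mathcal O(\rho\log\rho))$, which diffusion repays in time $\mathcal O(\rho^{-1/2})$. These times are summable over dyadic $\rho$.

\paragraph{The role of the recording step.}
To reach error $\epsilon$, one must resolve the Green's function on source cells of width $\epsilon$ and duration $\epsilon^2$. At finite precision, a forward query on our hard instances reveals only polylogarithmically many bits about each cell of width $\sqrt\Delta$ and duration $\Delta$. We prove that the ratio of these two volumes is the adjoint-free learning rate, up to logarithms. Independent Gaussian forcing terms attain it.

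\subsection{Main Theoretical Results}\label{sec:main}

Our first result gives the adjoint-free rate for exact data, up to constants.

\begin{theorem}\label{thm:exact}
Let $n\ge2$. There is a constant $K_n$ such that, if $\Lambda\ge K_n\max\{\lambda,1/\Delta\}$, then for all sufficiently small $\epsilon>0$,
\[
c\,\epsilon^{-(n+2)}\le\Nf(\epsilon,\Delta,0)\le C\epsilon^{-(n+2)},\qquad \Na(\epsilon,\Delta,0)\le C\log^n(1/\epsilon).
\]
Here, $c,C>0$ depend only on $n,\lambda,\Lambda$, and $\Delta$.
\end{theorem}

The second result holds in every dimension and for all $\lambda<\Lambda$, and it is uniform in $\Delta$. Its lower bound requires $\eta>0$.

\begin{theorem}\label{thm:law}
Let $n\ge1$, $0<\epsilon\le1/2$, and $\ell=\log(1/(\epsilon\Delta))$. There are constants $c,C,C_0>0$, depending only on $n,\lambda,\Lambda$, such that the following hold.
\begin{enumerate}
\item[(a)] If $0\le\eta\le(\epsilon\Delta)^{C_0}$, then
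\[
\Nf(\epsilon,\Delta,\eta)\le C\ell^{n/2}\big(\sqrt\Delta/\epsilon\big)^{n+2}+C\ell^n,\qquad \Na(\epsilon,\Delta,\eta)\le C\ell^n .
\]
Both bounds are attained with nonadaptive Gaussian queries.
\item[(b)] If $0<\eta\le1/2$ and $\epsilon\le c\sqrt\Delta$, then
\[
\Nf(\epsilon,\Delta,\eta)\ge c\,\big(\sqrt\Delta/\epsilon\big)^{n+2}\big/\log^{1+n/2}(1/\eta).
\]
\end{enumerate}
\end{theorem}

In these two theorems, an adjoint query returns a function on $\U$, so it has finer time resolution than a forward query. An exponential gap remains when the two kinds of query return data of the same type. Let $S_A(1,0)$ be the flow map $u(\cdot,0)\mapsto u(\cdot,1)$ of the unforced equation.

\begin{theorem}\label{thm:flow}
Consider the task of learning the kernel of $S_A(1,0)$ to error $\epsilon$ in $L^1(\T^n\times\T^n)$, with probability at least $2/3$ for every $A\in\A$, where $\epsilon$ is sufficiently small. For all $n\geq1$, it suffices to use $C\log^{n/2}(1/\epsilon)$ exact products with $S_A(1,0)$ and its adjoint. If $n\ge2$ and $\Lambda\ge K_n\max\{\lambda,1\}$, then every adaptive randomized learner that uses only exact products with $S_A(1,0)$ needs at least $c\,\epsilon^{-n}$ of them. Here, $c,C>0$ depend only on $n,\lambda,\Lambda$.
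\end{theorem}

\subsection{Related Works}

The closest result is that of \citet{boulle2022}. They learn the Green's function of a Dirichlet problem in $L^1$ from $\mathcal O(\epsilon^{-(n+2)/2}\log(1/\epsilon))$ forward and adjoint solutions observed at all times. Their error bound also contains a factor measuring the quality of the training data. For self-adjoint elliptic operators, where forward queries are also adjoint queries, polylogarithmic rates were proved by \citet{schafer2024} and \citet{boulle2023}.

Without the adjoint, \citet{boulle2024} obtain algebraic rates by projecting the input onto a fixed basis, and they prove obstructions for low-rank matrices. Theorem~\ref{thm:exact} shows that, under its hypotheses, such a projection is optimal for parabolic snapshot data. \citet{gallmeier2026} obtain polylogarithmic adjoint-free rates from local high-order regularity estimates. Our lower bounds rule out such rates for snapshot data with a fixed step and measurable coefficients.

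Our proofs use several known ideas. Frequency cascades driven by alternating anisotropy go back to \citet{plis1963} and \citet{miller1974}. Controlled transfers between Fourier modes are used by \citet{rowan2025} for advection-diffusion. We reduce control to a moment problem in the manner of \citet{fattorini1971}. Gaussian measures are a standard tool for lower bounds against randomized algorithms \citep{heinrich1992}. Our upper bounds reuse one Gaussian sample in all local subproblems, in the spirit of \citet{levitt2024}.

\subsection{Organization of the Paper}

Section~\ref{sec:background} defines the query model and proves two approximation lemmas. Section~\ref{sec:rank} constructs the propagator of rank two. Section~\ref{sec:rates} proves the three theorems, and Section~\ref{sec:discussion} discusses their limitations.

\section{Background and the Query Model}\label{sec:background}

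\subsection{Definitions and Notation}

We write $\norm\cdot$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\T^n)$. For vectors, $|\cdot|$, $|\cdot|_1$, and $|\cdot|_\infty$ denote the usual norms. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $n,\lambda,\Lambda$.

The propagator $S_A(t,s)$ has kernel $G_A(\cdot,t,\cdot,s)$, and we set $G_A=0$ for $t\le s$. The adjoint $S_A(t,s)^*$ is the propagator of the time-reversed coefficient. For $t>s$, the kernel is nonnegative and has integral one in each spatial variable. Hence, $S_A(t,s)$ preserves constants and means, and it is a contraction on every $L^p$. By periodizing the estimate of \citet{aronson1967}, we have
\begin{equation}\label{eq:gauss}
G_A(x,t,y,s)\le C(t-s)^{-n/2}\exp\big(-c\operatorname{dist}(x,y)^2/(t-s)\big),\qquad0<t-s\le1 .
\end{equation}
By the continuity theorem of \citet{nash1958}, $G_A$ is H\"older continuous in all variables on $\{t-s\ge r\}$. The exponent depends only on $n,\lambda,\Lambda$, and the H\"older constant is at most $Cr^{-C}$.

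If $z_t-\nabla\cdot(A\nabla z)=\nabla\cdot F$ with initial value $z_0$, the energy estimate is
\begin{equation}\label{eq:energy}
\sup_t\norm{z(t)}+\norm{\nabla z}_{L^2_{x,t}}\le C\big(\norm{z_0}+\norm F_{L^2_{x,t}}\big).
\end{equation}
Applying it to $z=S_A(\cdot,s)w-w$ gives
\begin{equation}\label{eq:short}
\norm{S_A(t,s)w-w}\le C\sqrt{t-s}\,\norm{\nabla w},\qquad w\in H^1(\T^n).
\end{equation}

\subsection{Queries and Learners}\label{sec:model}

A forward query $f\in L^2(\U)$ returns each $u(\cdot,t_i)$ with error at most $\eta\norm f_{L^2(\U)}$ in $L^2(\T^n)$. An adjoint query $g=(g_1,\dots,g_M)\in L^2(\T^n)^M$ returns
\[
v(\cdot,s)=\Delta\sum_{t_i>s}S_A(t_i,s)^*g_i,\qquad0\le s<1,
\]
with error at most $\eta(\Delta\sum_i\norm{g_i}^2)^{1/2}$ in $L^2(\T^n)$ for each $s$. A learner knows all parameters except $A$. Its queries and its output $\tilde G$ are measurable functions of a random seed and the previous answers. We require $\norm{\tilde G-G_A}_\Delta\le\epsilon$ with probability at least $2/3$, for every $A\in\A$ and every admissible choice of errors. Only queries are counted, and there is no restriction on computation.

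\subsection{Approximation of Green's Functions}

For $0<h\le\sqrt\Delta$, partition $\U$ into equal cells $Q=P\times I$. Here, $P$ is a cube of side comparable to $h$, and $I$ is an interval of length comparable to $h^2$ that lies between two consecutive times $t_{i-1}$ and $t_i$. Let $\Pi$ denote averaging over these cells in the variables $(y,s)$. The next lemma is an $L^1$ version of the Poincar\'e--Caccioppoli argument of \citet{boulle2022}.

\begin{lemma}\label{lem:project}
For every $A\in\A$, we have $\norm{G_A-\Pi G_A}_\Delta\le Ch$.
\end{lemma}

\begin{proof}
Fix $x$ and $i$. The function $v=G_A(x,t_i,\cdot,\cdot)$ solves the adjoint equation for $s<t_i$. The cells ending at time $t_i$ contribute at most $2|I|\le Ch^2$ to $\norm{v-\Pi v}_{L^1}$. For an earlier cell $Q=P\times I$, take a smooth bump $\zeta$ supported in $P$, with integral one and $|\nabla\zeta|\le C/(h|P|)$. The equation gives
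\[
\Big|\frac{\mathrm d}{\mathrm ds}\int\zeta v\d y\Big|\le\frac{C}{h|P|}\int_P|\nabla v|\d y .
\]
Together with the Poincar\'e inequality on $P$, this yields $\int_Q|v-\Pi v|\le Ch\int_Q|\nabla v|$.

It remains to bound $\int|\nabla v|$. Cover the slab $r\le t_i-s\le2r$ by cylinders of width comparable to $\sqrt r$. By Caccioppoli's inequality, the mean of $|\nabla v|$ on each cylinder is at most $Cr^{-1/2}$ times the supremum of $v$ on an enlarged cylinder where $t_i-s\ge r/2$. By \eqref{eq:gauss}, the integral of $|\nabla v|$ over the slab is at most $C\sqrt r$. We conclude by summing over dyadic $r\le1$.
\end{proof}

Given $0<\tau\le1$ and an integer $L\ge1$, \eqref{eq:gauss} allows us to choose $r=C\sqrt{\tau L}\geq\sqrt\tau$ such that
\begin{equation}\label{eq:tail}
\int_{\operatorname{dist}(x,y)\ge r}G_A(x,t,y,s)\d y\le e^{-2L},\qquad0<t-s\le\tau,\quad A\in\A .
\end{equation}
For a cube $P$ of side at most $\sqrt\tau$, let $P'$ and $P''$ be its neighborhoods of radius $r$ and $2r$.

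\begin{lemma}\label{lem:lowrank}
If $t-s=\tau$, then there is an operator $W$ of rank at most $CL^n$ such that
\[
\norm{1_{P'}S_A(t,s)v-Wv}\le2e^{-L}\norm v_{L^\infty}.
\]
Moreover, the singular values of the flow map satisfy $\sigma_k(S_A(1,0))\le Ce^{-ck^{2/n}}$.
\end{lemma}

\begin{proof}
Write $S_A(t,s)=S_1\cdots S_L$, where each factor has duration $\tau/L$. Let $\chi=1_{P''}$ and $W_0=1_{P'}(S_1\chi)\cdots(S_L\chi)$. The operator $1_{P'}S_A(t,s)-W_0$ preserves positivity. By \eqref{eq:tail}, its value on the constant function one is at most
\[
\sum_{j=1}^L1_{P'}S_1\cdots S_j(1-\chi)\le Le^{-2L}\le e^{-L}.
\]
By \eqref{eq:gauss}, the squared Hilbert--Schmidt norm of $S_j\chi$ is at most $C|P''|(L/\tau)^{n/2}\le H:=CL^n$. The product of the first $k$ singular values is submultiplicative \citep{horn1950}. The inequality of arithmetic and geometric means therefore gives $\sigma_k(W_0)\le(H/k)^{L/2}$, which is at most $e^{-L}$ when $k\ge e^2H$. We obtain $W$ by truncating the SVD of $W_0$. For the flow map, the same argument applies for every $L$, without cutoffs and with $H=CL^{n/2}$.
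\end{proof}

\section{Parabolic Green's Functions of Rank Two}\label{sec:rank}

We first work on $\T^2$, where all constants are absolute. We call a measurable symmetric coefficient \emph{tame} if its eigenvalues lie in $[1/12,400]$. The number $\rho\ge1$ is always a power of two. Let $e_k=e^{\mathrm ik\cdot x}$, and let $V_\rho$ be the space of real trigonometric polynomials with frequencies $0<|k|_\infty\le\rho$.

\subsection{Simultaneous Control of Fourier Modes}

For a real linear map $T:V_\rho\to L^2(\T^2)$, extended complex linearly, let $[T]$ be the array
\[
[T]_{lk}=\langle Te_k,e_l\rangle,\qquad0<|k|_\infty\le\rho,\quad0<|l|_\infty\le32\rho,\quad l\ne k .
\]
It belongs to the real vector space $Y_\rho$ of arrays with $y_{-l,-k}=\overline{y_{lk}}$, which we equip with the maximum norm. To first order, one perturbation of the coefficient can prescribe all these entries.

\begin{lemma}\label{lem:control}
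There are a time $T_\rho\le\rho^{-2}$ and a symmetric coefficient $A_0(t)$, independent of $x$ and with eigenvalues in $[1/6,4]$, with the following property. Let $\mathcal L$ be the derivative at $B=0$ of the map $B\mapsto[S_{A_0+B}(T_\rho,0)]$, defined on real symmetric $L^\infty$ matrix fields. Then $\mathcal L$ has a linear right inverse $\mathcal R:Y_\rho\to L^\infty$ of norm at most $\Gamma_\rho=(2\rho)^{C\rho}$.
\end{lemma}

\begin{proof}
\emph{Choice of the background.} Put $d=4\rho$ and $\sigma=c\rho^{-5}$. To each $\xi\in\Z^2$ with $0<|\xi|_\infty\le33\rho$ we assign a separate time window, made of $2(d+1)$ intervals of length $\sigma$. The total length $T_\rho$ is at most $\rho^{-2}$ if $c$ is small.

Let $\omega=\xi/|\xi|$. Choose linearly independent vectors $p,q\in\{-1,0,1\}^2$, each making an angle at most $\pi/4$ with $\omega$. The symmetric matrix
\[
A_p=\frac{pp^\top}{p\cdot\omega}+I-\omega\omega^\top
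\]
satisfies $A_p\omega=p$. Its determinant is $p\cdot\omega\ge1/\sqrt2$, and its trace lies in $(0,4)$. Hence, its eigenvalues lie in $[1/6,4]$. Define $A_q$ in the same way. In the window of $\xi$, let $A_0$ alternate between $A_p$ and $A_q$, starting with $A_p$.

\emph{Reduction to a moment problem.} Let $\Sigma(t)=\int_0^tA_0$, and let $E=(1,\mathrm i)^\top(1,\mathrm i)$. Then $|l^\top Ek|=|l||k|$ for $k,l\in\R^2$. Extend $\mathcal L$ complex linearly, and consider $B=b(t)e_\xi(x)E$. By Duhamel's formula, $(\mathcal LB)_{lk}$ vanishes unless $l=k+\xi$. In that case, it equals
\[
-(l^\top Ek)\,e^{-l\cdot\Sigma(T_\rho)l}\int_0^{T_\rho}b(t)\,e^{\xi\cdot\Sigma(t)\xi}\,e^{k\cdot z(t)}\d t,\qquad z(t)=2\Sigma(t)\xi .
\]
All exponents are bounded, because $T_\rho\le\rho^{-2}$. We claim that, for all complex numbers $c_k$,
\begin{equation}\label{eq:moment}
\sum_{|k|_\infty\le\rho}|c_k|\le(2\rho)^{C\rho}\int_0^{T_\rho}\Big|\sum_{|k|_\infty\le\rho}c_ke^{k\cdot z(t)}\Big|\d t .
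\end{equation}
Given this, the Hahn--Banach theorem allows us to prescribe the entries with $l-k=\xi$ at a cost of $(2\rho)^{C\rho}$ in $\norm b_{L^\infty}$. We sum the resulting fields over $\xi$. If the target lies in $Y_\rho$, then the real part of the sum has the same image under $\mathcal L$. Defining $\mathcal R$ in this way on the coordinate basis of $Y_\rho$ costs only another power of $\rho$.

\emph{Proof of \eqref{eq:moment}.} If $\alpha_0,\dots,\alpha_d\in[0,1]$ are $\nu$-separated, then Lagrange interpolation in the variable $e^\alpha$ gives
\begin{equation}\label{eq:lagrange}
\max_{|m|\le2\rho}|a_m|\le(C/\nu)^d\sum_{i=0}^d\Big|\sum_{|m|\le2\rho}a_me^{m\alpha_i}\Big| .
\end{equation}
In the window of $\xi$, we have $z=z_0+\alpha p+\beta q$, where $(\alpha,\beta)$ follows a staircase in $[0,1]^2$. Precisely, let $\mu=2|\xi|\sigma$. On the $j$th interval where $A_0=A_p$, for $0\le j\le d$, we have $\beta=j\mu$, while $\alpha$ runs through $[j\mu,(j+1)\mu]$. The sum in \eqref{eq:moment} becomes
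\[
\sum_{|m|\le2\rho}a_m(\beta)e^{m\alpha},\qquad a_m(\beta)=\sum_{p\cdot k=m}c_ke^{k\cdot z_0}e^{(q\cdot k)\beta}.
\]
Apply \eqref{eq:lagrange} with nodes $\alpha_i=\alpha+i\mu/(d+1)$, and average over $\alpha\in[j\mu,j\mu+\mu/(d+1)]$. This bounds every $|a_m(j\mu)|$ by $(2\rho)^{C\rho}$ times the integral in \eqref{eq:moment}. For fixed $m$, the integers $q\cdot k$ are distinct and have modulus at most $2\rho$. A second application of \eqref{eq:lagrange}, with nodes $j\mu$, bounds every $|c_k|$ and proves \eqref{eq:moment}.
\end{proof}

\subsection{Transfer to Higher Frequencies}

A \emph{wave} of frequency $\pm k\ne0$ is a function $\sqrt2\cos(k\cdot x+\phi)$. For $i\in\{1,2\}$, define
\[
Z_i(\rho)=\{k\in\Z^2:|k|_\infty\le\rho,\ |k_i|>\rho/2\},\qquad\delta_\rho=\exp(-b\rho^{3/2}),
\]
where $b$ is a sufficiently large absolute constant.

\begin{lemma}\label{lem:step}
Let $w_1,\dots,w_m$ be orthonormal waves in $V_\rho$. Suppose that some of the indices are marked, and that the marked waves have frequencies in $Z_i(\rho)$. Let $u_1,\dots,u_m$ be real functions of mean zero with $\norm{u_j-w_j}\le\delta_\rho$. Then there are a tame coefficient on an interval of length at most $C\rho^{-1/2}$, with propagator $S$, orthonormal waves $w_j'\in V_{8\rho}$, and numbers $c_j>0$ such that
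\[
\norm{c_j^{-1}Su_j-w_j'}\le\delta_{8\rho},\qquad1\le j\le m .
\]
If $j$ is marked, then $c_j\le1/2$ and the frequency of $w'_j$ lies in $Z_{3-i}(8\rho)$. Otherwise, $w_j'$ has the same frequency as $w_j$.
\end{lemma}

\begin{proof}
By symmetry, assume $i=1$. The set
\[
Z'=\{k\in\Z^2:|k_1|\le\rho/4,\ 4\rho<|k_2|\le8\rho\}\subset Z_2(8\rho)
\]
has at least $4\rho^2$ elements, while $Z_1(\rho)$ has at most $3\rho^2$ elements for $\rho\ge2$. For $\rho=1$, the two sets have $8$ and $6$ elements, respectively. We can therefore choose orthonormal waves $w_j'$ with frequencies in $Z'$ for the marked indices.

\emph{Seeding the new waves.} Define $U$ on $V_\rho$ by $Uw_j=u_j$, with $U=I$ on the orthogonal complement of the $w_j$. As $m\le9\rho^2$, we have $\norm{U-I}\le\delta:=3\rho\delta_\rho$. Define $K$ by $Kw_j=\delta_\rho w_j'$ for marked $j$, with $K=0$ on the orthogonal complement of the marked waves.

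Let $S^B=S_{A_0+B}(T_\rho,0)$, where $\norm B_{L^\infty}\le1/12$. By \eqref{eq:energy}, the map $B\mapsto S^B$ is Lipschitz in the operator norm. A second application of \eqref{eq:energy} bounds the remainder of its linearization at zero by $C\norm B_{L^\infty}^2$. Since $S^0$ is a Fourier multiplier, $[S^0]=0$, and thus
\[
\big|[S^BU]-\mathcal LB\big|_\infty\le\delta+C\norm B_{L^\infty}^2 .
\]
By increasing $b$, we make $\Gamma_\rho^2\delta$ as small as we wish, uniformly in $\rho$. Then the continuous map
\[
y\mapsto[K]+y-[S^{\mathcal Ry}U]
\]
sends the closed ball of radius $3\delta$ in $Y_\rho$ into itself. By Brouwer's theorem, there is a $B$ with $\norm B_{L^\infty}\le3\Gamma_\rho\delta$ and $[S^BU]=[K]$. Since means are preserved, we obtain the orthogonal decomposition
\begin{equation}\label{eq:seed}
S^Bu_j=Dw_j+Kw_j+h_j .
\end{equation}
Here, $h_j$ contains only frequencies $|l|_\infty>32\rho$, and $D$ is the Fourier multiplier with symbol $d_k=\langle S^BUe_k,e_k\rangle$. Each term has norm at most $2$. We also have $d_{-k}=\overline{d_k}$ and $|d_k|\ge e^{-8}-C\Gamma_\rho\delta\ge e^{-9}$. Hence, $D$ acts as a rotation and a dilation on the plane spanned by the waves of each frequency. For unmarked $j$, we set $w_j'=Dw_j/\norm{Dw_j}$. The whole family $(w_j')$ is then orthonormal.

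\emph{Making the new waves dominant.} Next, use the constant coefficient $\operatorname{diag}(400,1)$ for a time $\tau=3b\rho^{-1/2}$. The term $h_j$ in \eqref{eq:seed} decays at rate at least $1024\rho^2$.

For marked $j$, the term $Dw_j$ decays at rate at least $100\rho^2$, whereas $Kw_j$ decays at rate at most $(25+64)\rho^2$. Let $c_j\le\delta_\rho\le 1/2$ be the final amplitude of $Kw_j$. The relative error is at most
\[
4\delta_\rho^{-1}e^{-11\rho^2\tau}=4e^{-32b\rho^{3/2}}\le\delta_{8\rho},
\]
because $8^{3/2}<23$ and $b$ is large.

For unmarked $j$, we have $Kw_j=0$, and $Dw_j$ decays at rate at most $401\rho^2$. Let $c_j$ be its final amplitude. The relative error is at most $2e^9e^{-600\rho^2\tau}\le\delta_{8\rho}$.
\end{proof}

Infinitely many transfers extinguish the marked waves in finite time.

\begin{lemma}\label{lem:stage}
Let $w_1,\dots,w_m$ be waves as in Lemma~\ref{lem:step}. There is a tame coefficient on an interval of length at most $C\rho^{-1/2}$ whose propagator sends every marked wave to zero. It sends the unmarked waves to mutually orthogonal nonzero multiples of waves, with unchanged frequencies.
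\end{lemma}

\begin{proof}
Start with $u_j=w_j$. Apply Lemma~\ref{lem:step} at the scales $\rho,8\rho,8^2\rho,\dots$, using $c_j^{-1}Su_j$ and $w_j'$ as the next inputs. The durations sum to at most $C\rho^{-1/2}$. After $r$ steps, a marked solution has norm at most $2^{1-r}$, so its final value is zero.

After $r$ steps, an unmarked solution equals $a_{j,r}(w_j^{(r)}+o(1))$ as $r\to\infty$. Here, $a_{j,r}>0$, and the $w_j^{(r)}$ are orthonormal waves with the original frequencies. The remaining time tends to zero, so by \eqref{eq:short} the final value also equals $a_{j,r}(w_j^{(r)}+o(1))$. It is therefore nonzero, and its normalization is the limit of $w_j^{(r)}$.
\end{proof}

\subsection{A Propagator of Rank Two}

\begin{proposition}\label{prop:filter}
Let $n\ge2$. There are a time $T_*=T_*(n)$ and a tame coefficient on $\T^n\times(0,T_*)$ whose propagator has range $\operatorname{span}\{1,\sin x_1\}$. It maps some translate of $\sin x_1$ to a nonzero multiple of $\sin x_1$.
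\end{proposition}

\begin{proof}
First, let $n=2$ and $X=\operatorname{span}\{\cos x_1,\sin x_1\}$. For $\rho\ge2$, apply Lemma~\ref{lem:stage} twice to an orthonormal basis of waves of $V_\rho$. The first time, mark all frequencies in $Z_1(\rho)$, and the second time, mark all those in $Z_2(\rho)$. The composition takes time at most $C\rho^{-1/2}$. It maps $V_\rho$ into $V_{\rho/2}$, and it maps $X$ bijectively to itself.

Concatenate these blocks in order of decreasing $\rho$. This is possible because their durations are summable. The block for $\rho=2^j$ occupies an interval $(s_j,s_{j-1})$, where $s_j\downarrow0$ as $j\to\infty$. For a trigonometric polynomial $v$, \eqref{eq:short} gives
\[
S(s_i,0)v=\lim_{j\to\infty}S(s_i,s_j)v,\qquad i\geq0 .
\]
By density, the range of $S(s_0,0)$ lies in $\R\oplus V_1$. The same identity shows that $S(s_i,0)\sin x_1\in X$. This function is nonzero for large $i$ by \eqref{eq:short}, and hence also for $i=0$.

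Apply Lemma~\ref{lem:stage} with $\rho=1$ to remove the frequencies in $Z_2(1)$. The range now lies in $\R\oplus X$, and $\sin x_1$ has been sent to some nonzero $g\in X$. Apply the lemma once more to $g/\norm g$ and a wave in $X$ orthogonal to it, marking only the latter. The complete propagator $R$ has range $\operatorname{span}\{1,g'\}$, where $g'$ is a translate of $\sin x_1$. Moreover, $R\sin x_1$ is a nonzero multiple of $g'$.

For $n>2$, use this coefficient successively in the pairs of variables $(x_1,x_j)$, for $2\le j\le n$, and use the identity matrix in the other variables. Each factor is the tensor product of $R$ with a heat propagator. It removes the dependence on $x_j$ and preserves independence of the variables already removed. Translate each factor in $x_1$ so that its distinguished input is the output of the previous one. For any $n\geq2$, a final translation of the whole coefficient makes the last output a multiple of $\sin x_1$.
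\end{proof}

\section{Learning Rates with and without the Adjoint}\label{sec:rates}

\subsection{Generalization from Gaussian Samples}

The following proposition gives both upper bounds in Theorem~\ref{thm:law}. Let $1/\tau$ be a positive integer, and let $s_i=i\tau$. A \emph{source in step $i$} is a measure $1_P(y)\d y\,\nu(\mathrm ds)$, where $P$ is a cube and $\nu$ is a probability measure on $[s_{i-1},s_i)$. Given sources $\mu_1,\dots,\mu_D$ and $\xi\in\R^D$, define
\[
u_i^A(\xi)=\sum_{q=1}^D\xi_q\int G_A(\cdot,s_i,y,s)\d\mu_q(y,s).
\]
We have $\norm{u_i^A(\xi)}_{L^\infty}\le|\xi|_1\le\sqrt D|\xi|$, and we set $u_i^A=0$ for $i\le0$.

\begin{proposition}\label{prop:general}
Suppose that each cube of side $\sqrt\tau$ meets the cubes of at most $m$ sources in any one step. Let $0<\gamma\le1/2$, $\ell_0=\log(D/(\tau\gamma))$, and $N\ge C(m\ell_0^{n/2}+\ell_0^n)$. Fix $A\in\A$, and let $\xi^1,\dots,\xi^N$ be independent standard Gaussian vectors. With probability at least $0.9$, every $B\in\A$ such that
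\begin{equation}\label{eq:fit}
\norm{u_i^A(\xi^j)-u_i^B(\xi^j)}\le\gamma D^{-1/2}|\xi^j|\qquad\text{for all }i,j
\end{equation}
satisfies $\norm{u_i^A(\xi)-u_i^B(\xi)}\le30\gamma|\xi|/\tau$ for all $i$ and all $\xi\in\R^D$.
\end{proposition}

\begin{proof}
Write $S_A$ and $S_B$ for the propagators over step $i$, and define the residual
\begin{align}
r_i(\xi)&=u_i^A(\xi)-u_i^B(\xi)-S_B\big(u_{i-1}^A(\xi)-u_{i-1}^B(\xi)\big)\label{eq:res1}\\
&=(S_A-S_B)u_{i-1}^A(\xi)+\sum_{q\text{ in step }i}\xi_q\int(G_A-G_B)(\cdot,s_i,y,s)\d\mu_q(y,s).\label{eq:res2}
\end{align}
We first show that the functional $\xi\mapsto r_i(\xi)(x)$ is close to a low-dimensional space that does not depend on $B$.

Partition $\T^n$ into $\mathcal O(\tau^{-n/2})$ cubes $P$ of side at most $\sqrt\tau$. Let $L=\lceil C_1\ell_0\rceil$, and define $P'$ and $P''$ as in Lemma~\ref{lem:lowrank}. Let $W$ be the operator that this lemma provides for $A$ in step $i-1$, with $W=0$ if $i=1$. Let $Z=Z(i,P)$ be the space of all $\xi$ such that $Wu_{i-2}^A(\xi)=0$ and such that $\xi_q=0$ for every source in steps $i-1$ and $i$ whose cube meets $P''$. This space does not depend on $B$ or on the samples, and
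\[
\dim Z^\perp\le C(mL^{n/2}+L^n).
\]
For a unit vector $\xi\in Z$, Lemma~\ref{lem:lowrank} and \eqref{eq:tail} give $\norm{1_{P'}u_{i-1}^A(\xi)}\le3\sqrt De^{-L}$. The kernel of $S_A-S_B$ is bounded by $C\tau^{-n/2}$. Using \eqref{eq:tail} for the other contributions to \eqref{eq:res2}, we find that
\[
|r_i(\xi)(x)|\le C\tau^{-n/2}\sqrt De^{-L}\le\gamma/\sqrt D,\qquad x\in P,
\]
if $C_1$ is large. Thus $r_i(\xi)(x)=\beta(x)\cdot\xi$, where the component of $\beta(x)\in\R^D$ in $Z$ has norm at most $\gamma/\sqrt D$.

Let $\Xi$ be the matrix with rows $\xi^j$. The least singular value of an $N\times d$ standard Gaussian matrix, with $N\geq d$, is at least $\sqrt N-\sqrt d-t$ except with probability $e^{-t^2/2}$ \citep[Thm.~II.13]{davidson2001}. We take $t=\sqrt N/4$ and a union bound over $(i,P)$, and we apply Markov's inequality to $\norm\Xi_F^2$. With probability at least $0.9$,
\[
|\Xi v|\ge\tfrac12\sqrt N|v|\quad\text{for all }i,\ P,\text{ and }v\in Z(i,P)^\perp,\qquad\norm\Xi_F^2\le20ND .
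\]
On this event, $|\beta(x)|\le2N^{-1/2}|\Xi\beta(x)|+10\gamma$ for all $x$. By \eqref{eq:fit} and \eqref{eq:res1},
\[
\frac1N\int_{\T^n}|\Xi\beta(x)|^2\d x=\frac1N\sum_{j=1}^N\norm{r_i(\xi^j)}^2\le80\gamma^2 .
\]
Hence, $\norm{r_i(\xi)}\le30\gamma|\xi|$ for all $\xi$. Since $S_B$ is a contraction, summing \eqref{eq:res1} over at most $1/\tau$ steps proves the claim.
\end{proof}

\subsection{Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:law}(a)]
We may assume that $\eta=(\epsilon\Delta)^{C_0}$. The learner makes the Gaussian queries described below. It returns $G_B$ for some $B\in\A$ that reproduces the answers at the times $s_i$ to within twice the permitted error. To make this choice measurable, fix a sequence of coefficients for which the maps $\xi\mapsto(u_i^B(\xi))_i$ are dense among all such maps, and take the first one that fits. The true answers for $A$ and $B$ then differ by at most three times the permitted error.

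In both cases below, $D$, $1/\tau$, $1/\gamma$, and the ratio of the norm of the query to $|\xi|$ are bounded by fixed powers of $1/(\epsilon\Delta)$. Thus $\ell_0\le C\ell$, and \eqref{eq:fit} holds if $C_0$ is large.

\emph{Forward queries.} Take $\tau=\Delta$ and $h=c\min\{\epsilon,\sqrt\Delta\}$. Use the sources $|I|^{-1}1_Q\d y\d s$, where $Q=P\times I$ runs over the cells of Lemma~\ref{lem:project}. Then $m\le C(\sqrt\Delta/h)^{n+2}$. Apply Proposition~\ref{prop:general} with $\gamma=\epsilon\Delta/(60D)$, and use its conclusion for each coordinate vector $\xi$. This gives $\norm{\Pi G_A-\Pi G_B}_\Delta\le30D\gamma/\Delta=\epsilon/2$. By Lemma~\ref{lem:project}, $\norm{G_A-G_B}_\Delta\le\epsilon/2+Ch\le\epsilon$.

\emph{Adjoint queries.} Choose $\tau$ comparable to a large fixed power of $\epsilon\Delta$, such that $\Delta/\tau$ is an integer. Partition $\T^n$ into equal cubes $P$ of side comparable to $\sqrt\tau$, and use the queries $g_i=\Delta^{-1}\sum_P\xi_{i,P}1_P$. After time reversal, these correspond to the sources $1_P(y)\d y\,\delta_{1-t_i}(\mathrm ds)$, so $m\le C$. Proposition~\ref{prop:general} yields
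\[
\Big\lVert\int_P(G_A-G_B)(x,t_i,\cdot,s)\d x\Big\rVert\le30\gamma/\tau
\]
for all $i$ and $P$, and all $s\in\tau\Z\cap[0,t_i)$. The layer $0<t_i-s<\epsilon/8$ contributes at most $\epsilon/4$ to $\norm{G_A-G_B}_\Delta$. For earlier $s$, average both kernels over $x\in P$ and round $s$ down to $\tau\Z$. By H\"older continuity, this changes their difference by at most $\epsilon/4$. What remains has norm at most $C\tau^{-1-n/2}\gamma$, which is at most $\epsilon/2$ for $\gamma=c\epsilon\tau^{1+n/2}$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:exact} and~\ref{thm:flow}]
Querying the indicators of all cells determines $\Pi G_A$ at the times $t_i$. Lemma~\ref{lem:project}, with $h=c\epsilon$, then gives $\Nf\le C\epsilon^{-(n+2)}$. The bound on $\Na$ is part of Theorem~\ref{thm:law}(a).

For the flow map, let $\Pi_0$ be averaging over cubes whose side is a large fixed power of $\epsilon$. By H\"older continuity, the kernels of $S_A(1,0)$ and $H=\Pi_0S_A(1,0)\Pi_0$ differ uniformly by at most $\epsilon/2$. The operator $H$ is a finite matrix, and products with it and its transpose are available. For $k\geq2$, the randomized SVD with $2k+1$ Gaussian vectors uses at most $4k+2$ such products. Its expected error in the Frobenius norm is at most $(2\sum_{j>k}\sigma_j(H)^2)^{1/2}$ \citep[Thm.~10.5]{halko2011}. By Lemma~\ref{lem:lowrank}, this is at most $\epsilon/6$ for some $k\le C\log^{n/2}(1/\epsilon)$. The Frobenius norm dominates the $L^1$-norm of the kernel, so Markov's inequality completes the proof.
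\end{proof}

\subsection{An Affine Family of Adjoint Solutions}\label{sec:family}

Solutions depend nonlinearly on the coefficient. We therefore prescribe an affine family of solutions and solve for the coefficient.

Let $a=(\lambda+\Lambda)/2$ and $\psi_0(y,s)=e^{-a(1-s)}\sin y_1$, so that $-\partial_s\psi_0=\nabla\cdot(a\nabla\psi_0)$. Fix $\varphi\in C_c^\infty((0,1)^{n+1})$ with $\partial_1\varphi(\cdot,1/2)\not\equiv0$. Consider $D$ disjoint boxes
\[
Q=(y_Q+(0,h)^n)\times(s_Q,s_Q+h^2)\subset(0,1)^n\times(-1,1).
\]
For a function $\chi$ supported in the unit box, write $\chi_Q(y,s)=\chi((y-y_Q)/h,(s-s_Q)/h^2)$. For $\theta\in\R^D$ and a small constant $\kappa>0$, set
\[
\psi_\theta=\psi_0+\kappa h\sum_Q\theta_Q(\partial_1\varphi)_Q .
\]

\begin{lemma}\label{lem:family}
There is $\kappa=\kappa(n,\lambda,\Lambda)>0$ with the following property. For every $\theta\in[-1,1]^D$, there is a smooth $A_\theta\in\A$, equal to $aI$ outside the boxes, such that $-\partial_s\psi_\theta=\nabla\cdot(A_\theta\nabla\psi_\theta)$.
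\end{lemma}

\begin{proof}
The vector field
\[
F=a\nabla\psi_0-\kappa\sum_Q\theta_Q(\partial_s\varphi)_Q\,(1,0,\dots,0)^\top
\]
satisfies $\nabla\cdot F=-\partial_s\psi_\theta$. Put $p=\nabla\psi_\theta$ and $w=F-ap$. Then $w$ is compactly supported in the boxes, and $|w|\le C\kappa$. In the boxes we have $\cos y_1\ge1/2$, so $|p|\ge e^{-2a}/4$ if $\kappa$ is small. There, we define
\[
A_\theta=aI+\frac{wp^\top+pw^\top}{|p|^2}-\frac{(w\cdot p)\,pp^\top}{|p|^4}.
\]
This matrix is symmetric and satisfies $A_\theta p=F$. It is within $C\kappa\le(\Lambda-\lambda)/2$ of $aI$.
\end{proof}

If $t$ lies in none of the time intervals of the boxes, then $\psi_\theta(\cdot,t)=\psi_0(\cdot,t)$. Hence,
\begin{equation}\label{eq:row}
\int_{\T^n}\psi_0(x,t)G_{A_\theta}(x,t,y,s)\d x=\psi_\theta(y,s),\qquad0\le s<t .
\end{equation}
From an approximation $\tilde\psi$ of $\psi_\theta$ on the boxes, we define $\hat\theta_Q$ to be the nearest point of $[-1,1]$ to
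\[
\frac{\int_Q(\tilde\psi-\psi_0)(\partial_1\varphi)_Q}{\kappa h\int_Q(\partial_1\varphi)_Q^2}.
\]
Since the boxes are disjoint, this estimate satisfies
\begin{equation}\label{eq:decode}
|\hat\theta-\theta|_1\le Ch^{-(n+3)}\sum_Q\int_Q|\tilde\psi-\psi_\theta| .
\end{equation}

\subsection{Lower Bound at Finite Precision}

\begin{proof}[Proof of Theorem~\ref{thm:law}(b)]
Let $h=C_2\epsilon$, with $C_2$ large. By choosing $c$ small in the assumption $\epsilon\le c\sqrt\Delta$, we ensure that $h$ is small and that $h^2\le\Delta/2$. Place the boxes within those intervals $(t_{i-1},t_{i-1}+\Delta/2)$ that are contained in $(0,1/2)$. There is room for $D\ge ch^{-(n+2)}$ of them.

Given the output $\tilde G$, let $\tilde\psi$ be the average of $\int\psi_0(x,t_i)\tilde G(x,t_i,\cdot,\cdot)\d x$ over the indices with $t_i\ge1/2$. There are at least $M/2$ such indices. If $\norm{\tilde G-G_{A_\theta}}_\Delta\le\epsilon$, then \eqref{eq:row} and \eqref{eq:decode} give $|\hat\theta-\theta|_1\le Ch^{-(n+3)}\epsilon\le D/4$, by the choice of $C_2$.

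We now choose the errors in the answers. Since $A_\theta=aI$ on $(t_i-\Delta/2,t_i)$, we have
\[
u(\cdot,t_i)=e^{(a\Delta/2)\nabla^2}u(\cdot,t_i-\Delta/2)+z_i(f),
\]
where $z_i(f)$ does not depend on $\theta$. We may normalize $\norm f_{L^2(\U)}=1$, so that $\norm{u(\cdot,t)}\le1$. In the first term, discard the frequencies with $a|k|^2\Delta/2\ge\log(2/\eta)$. This leaves a vector in the unit ball of a space of dimension $d\le C(\log(1/\eta)/\Delta)^{n/2}$. Round it to a fixed $\eta/2$-net with at most $(6/\eta)^d$ points. The total error is at most $\eta$, and each query has at most $J$ possible answers, where
\[
\log J\le C\Delta^{-1-n/2}\log^{1+n/2}(1/\eta).
\]

Take $\theta$ uniform in $\{-1,1\}^D$. For a fixed seed, a learner making $N$ queries produces at most $J^N$ values of $\hat\theta$. If $|\hat\theta-\theta|_1\le D/4$, then the signs of $\hat\theta$ and $\theta$ differ in at most $D/4$ places. For a fixed $\hat\theta$, this has probability at most $e^{-D/8}$ by Hoeffding's inequality. Hence, $J^Ne^{-D/8}\ge2/3$, which gives the stated bound.
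\end{proof}

\subsection{Lower Bounds for Exact Data}

We use the following form of a standard fact about linear measurements.

\begin{lemma}\label{lem:linear}
Let $\theta$ be uniform in $[-1,1]^D$. Suppose that a randomized algorithm evaluates at most $D/2$ adaptively chosen linear functionals of $\theta$ and outputs $\hat\theta\in[-1,1]^D$. Then $|\hat\theta-\theta|_1\le10^{-4}D$ has probability less than $1/2$.
\end{lemma}

\begin{proof}
Put $\delta=10^{-4}$. The event in question implies $|\hat\theta-\theta|^2\le2\delta D$. First, run the algorithm on a standard Gaussian $\theta\in\R^D$, extending it arbitrarily if needed. Condition on the seed and the answers. By induction on the queries, the component of $\theta$ orthogonal to the queried functionals remains standard Gaussian, in a space of dimension $d\ge D/2$.

A ball of radius $R$ in $\R^d$ has Gaussian measure at most $(2\pi)^{-d/2}$ times its volume, and so at most $(eR^2/d)^{d/2}$. Thus $|\hat\theta-\theta|^2\le2\delta D$ has probability at most $(4e\delta)^{D/4}$. The uniform distribution on the cube has density at most $(\pi e/2)^{D/2}$ with respect to the Gaussian. Under the uniform distribution, the probability is therefore at most $(\pi^2e^3\delta)^{D/4}<1/2$.
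\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:exact}]
In this proof, constants may depend on $\Delta$. Let $A_*$ be the coefficient of Proposition~\ref{prop:filter}, and let $\mu=\max\{12\lambda,2T_*/\Delta\}$. The coefficient $\mu A_*(x,\mu t)$ has the same propagator, over a time $T_*/\mu\le\Delta/2$. Its eigenvalues lie in $[\lambda,\Lambda]$ if $K_n=400\max\{12,2T_*\}$.

Let $h=C_3\epsilon$, and place $D\ge ch^{-(n+2)}$ boxes in $(0,1)^n\times(0,\Delta/2)$. For $\theta\in[-1,1]^D$, define a coefficient in $\A$ in three pieces. It equals $A_\theta$ on $(0,\Delta/2)$, the time reversal of $\mu A_*(x,\mu t)$ on the next interval of length $T_*/\mu$, and $aI$ afterwards. Denote its Green's function by $G_\theta$. Its propagator $S$ from $\Delta/2$ to $\Delta$ does not depend on $\theta$, and the range of $S^*$ is $\operatorname{span}\{1,\sin y_1\}$.

Consider an arbitrary query $f$. All snapshots are determined by $f$ and $Su(\cdot,\Delta/2)$, in a way that does not depend on $\theta$. In turn, $Su(\cdot,\Delta/2)$ is determined by the two numbers
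\[
\langle u(\cdot,\Delta/2),1\rangle=\int_0^{\Delta/2}\!\!\int_{\T^n}f,\qquad
\langle u(\cdot,\Delta/2),\psi_0(\cdot,\Delta/2)\rangle=\int_0^{\Delta/2}\!\!\int_{\T^n}f\psi_\theta ,
\]
where we used \eqref{eq:row}. The first is independent of $\theta$, and the second is affine in $\theta$. Each exact query can therefore be simulated with one linear functional of $\theta$.

By Proposition~\ref{prop:filter}, there is a bounded function $g$, a multiple of a translate of $\sin x_1$, such that $S^*g=\psi_0(\cdot,\Delta/2)$. Then \eqref{eq:row} gives
\begin{equation}\label{eq:visible}
\int_{\T^n}g(x)G_\theta(x,\Delta,y,s)\d x=\psi_\theta(y,s),\qquad0\le s<\Delta/2 .
\end{equation}
Apply \eqref{eq:decode} to $\tilde\psi=\int g(x)\tilde G(x,\Delta,\cdot,\cdot)\d x$. If $\norm{\tilde G-G_\theta}_\Delta\le\epsilon$ and $C_3$ is large, we obtain
\[
|\hat\theta-\theta|_1\le Ch^{-(n+3)}\epsilon\le10^{-4}D .
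\]
By Lemma~\ref{lem:linear}, the learner needs more than $D/2\ge c\,\epsilon^{-(n+2)}$ queries.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:flow}]
Use the same construction with $\Delta=1$, but take a single layer of $D=\lfloor1/h\rfloor^n$ boxes with $s_Q=-h^2/2$. For an initial state $u_0$, the final state is determined by $\langle u_0,1\rangle$ and $\langle u_0,\psi_\theta(\cdot,0)\rangle$. Each query again reveals at most one linear functional of $\theta$.

By \eqref{eq:visible} at $s=0$, an $\epsilon$-accurate kernel determines $\psi_\theta(\cdot,0)$ to within $C\epsilon$ in $L^1(\T^n)$. Define $\hat\theta$ as in Section~\ref{sec:family}, with the integrals taken over the slice $s=0$. Since $\partial_1\varphi(\cdot,1/2)\not\equiv0$, we obtain $|\hat\theta-\theta|_1\le Ch^{-(n+1)}\epsilon$. This is at most $10^{-4}D$ when $h$ is a large multiple of $\epsilon$. By Lemma~\ref{lem:linear}, the learner needs more than $D/2\ge c\,\epsilon^{-n}$ queries.
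\end{proof}

\section{Summary and Discussion}\label{sec:discussion}

For parabolic equations with rough, time-dependent coefficients observed through snapshots, the adjoint can reduce the number of training pairs from polynomial to polylogarithmic in $1/\epsilon$. Low rank does not help a learner restricted to forward solves. Our hard instances have rank two between the hidden sources and the snapshots, and by \eqref{eq:visible}, one adjoint query would identify them exactly. Under the hypotheses of Theorem~\ref{thm:exact}, adaptivity, randomness, and unlimited precision improve on a fixed projection by at most a constant factor. A finer recording grid does help, and Theorem~\ref{thm:law} places the transition at $\Delta\approx\epsilon^2$, up to logarithms.

The results have several limitations. We work with periodic boundary conditions, and the consistent learner in Theorem~\ref{thm:law}(a) is not claimed to be computationally efficient. The lower bounds use time-dependent coefficients and a recording grid shared by all experiments. They do not cover autonomous equations, continuous observation, or recording times that vary between experiments. For exact data, we need $n\ge2$ and a large $\Lambda$. In dimension one, or for $\Lambda$ close to $\lambda$, we prove a lower bound only at finite precision. Finally, we do not know whether the exponent $n$ in Theorem~\ref{thm:flow} is optimal.

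\begin{thebibliography}{99}\small

\bibitem[Aronson(1967)]{aronson1967}
D.~G. Aronson. Bounds for the fundamental solution of a parabolic equation. \emph{Bull. Amer. Math. Soc.}, 73:890--896, 1967.

\bibitem[Boull\'e et~al.(2022)]{boulle2022}
N.~Boull\'e, S.~Kim, T.~Shi, and A.~Townsend. Learning Green's functions associated with time-dependent partial differential equations. \emph{J. Mach. Learn. Res.}, 23, 2022.

\bibitem[Boull\'e et~al.(2023)]{boulle2023}
N.~Boull\'e, D.~Halikias, and A.~Townsend. Elliptic PDE learning is provably data-efficient. \emph{Proc. Natl. Acad. Sci. USA}, 120, 2023.

\bibitem[Boull\'e et~al.(2024)]{boulle2024}
N.~Boull\'e, D.~Halikias, S.~E. Otto, and A.~Townsend. Operator learning without the adjoint. \emph{J. Mach. Learn. Res.}, 25(364):1--54, 2024.

\bibitem[Davidson and Szarek(2001)]{davidson2001}
K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, pages 317--366. North-Holland, 2001.

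\bibitem[Fattorini and Russell(1971)]{fattorini1971}
H.~O. Fattorini and D.~L. Russell. Exact controllability theorems for linear parabolic equations in one space dimension. \emph{Arch. Ration. Mech. Anal.}, 43:272--292, 1971.

\bibitem[Gallmeier and Otto(2026)]{gallmeier2026}
E.~Gallmeier and S.~E. Otto. Efficient approximation of structured linear operators using randomized one-sided queries. arXiv:2610.07513, 2026.

\bibitem[Halikias et~al.(2026)]{halikias2026}
D.~Halikias, M.~E. Hochstenbach, and A.~Townsend. Transpose-free linear algebra. arXiv:2606.01335, 2026.

\bibitem[Halko et~al.(2011)]{halko2011}
N.~Halko, P.-G. Martinsson, and J.~A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Rev.}, 53:217--288, 2011.

\bibitem[Heinrich(1992)]{heinrich1992}
S.~Heinrich. Lower bounds for the complexity of Monte Carlo function approximation. \emph{J. Complexity}, 8:277--300, 1992.

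\bibitem[Horn(1950)]{horn1950}
A.~Horn. On the singular values of a product of completely continuous operators. \emph{Proc. Natl. Acad. Sci. USA}, 36:374--375, 1950.

\bibitem[Levitt and Martinsson(2024)]{levitt2024}
J.~Levitt and P.-G. Martinsson. Linear-complexity black-box randomized compression of rank-structured matrices. \emph{SIAM J. Sci. Comput.}, 46, 2024.

\bibitem[Li et~al.(2021)]{li2021}
Z.~Li, N.~Kovachki, K.~Azizzadenesheli, B.~Liu, K.~Bhattacharya, A.~Stuart, and A.~Anandkumar. Fourier neural operator for parametric partial differential equations. In \emph{International Conference on Learning Representations}, 2021.

\bibitem[Lu et~al.(2021)]{lu2021}
L.~Lu, P.~Jin, G.~Pang, Z.~Zhang, and G.~E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. \emph{Nat. Mach. Intell.}, 3:218--229, 2021.

\bibitem[Miller(1974)]{miller1974}
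K.~Miller. Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with H\"older continuous coefficients. \emph{Arch. Ration. Mech. Anal.}, 54:105--117, 1974.

\bibitem[Nash(1958)]{nash1958}
J.~Nash. Continuity of solutions of parabolic and elliptic equations. \emph{Amer. J. Math.}, 80:931--954, 1958.

\bibitem[Pli\'s(1963)]{plis1963}
A.~Pli\'s. On non-uniqueness in Cauchy problem for an elliptic second order differential equation. \emph{Bull. Acad. Polon. Sci. S\'er. Sci. Math. Astronom. Phys.}, 11:95--100, 1963.

\bibitem[Rowan(2025)]{rowan2025}
K.~Rowan. Superexponential dissipation enhancement on $\mathbb T^d$. Preprint, 2025.

\bibitem[Sch\"afer and Owhadi(2024)]{schafer2024}
F.~Sch\"afer and H.~Owhadi. Sparse recovery of elliptic solvers from matrix-vector products. \emph{SIAM J. Sci. Comput.}, 46, 2024.

\end{thebibliography}

\end{document}
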